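# Sharp residual rates for the regularized forward-backward method with arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity-regularized forward-backward method converges strongly even when its step sizes, kept in a fixed admissible interval, have unbounded variation. We determine the worst-case order of its last-iterate residual for such steps. The result covers every regular sequence of regularization parameters, meaning that $\alpha_n$ is nonincreasing and $(n+1)^\mu\alpha_n$ is nondecreasing for some $\mu$. For $\alpha_n=2/(n+3)$ the order is $n^{-1/2}$ for monotone inclusions and $\sqrt{\ln n}/n$ for convex minimization in Hilbert space. For convex minimization in $\mathbb R^d$ it is $1/n$, with a constant that grows exponentially in $d$. For monotone inclusions, no sequence $\{\alpha_n\}$ fixed independently of the steps improves on $n^{-1/2}$. For convex minimization, a regular sequence gives the dimension-free rate $O(1/n)$ if and only if $\alpha_n=O(1/(n\sqrt{\ln n}))$. The upper bounds allow computational errors of order $\alpha_n$.

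**MSC:** 47H05; 47J25; 90C25

**Keywords:** regularization method; forward-backward splitting; Halpern iteration; variable step size; rate of asymptotic regularity; convex minimization

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We consider the inclusion

$$0\in Ax+Bx, \tag{1.1}$$

where $B$ is maximal monotone with $D(B)\subset C$, and $A:C\to H$ is $\beta$-inverse strongly monotone:

$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2 .$$

The solution set $S$ is assumed nonempty. We speak of the *convex case* when $C=H$, $A=\nabla F$ and $B=\partial G$. Here $F$ is convex with $(1/\beta)$-Lipschitz gradient, and $G$ is proper, convex and lower semicontinuous. In that case $S$ is the set of minimizers of $\Phi=F+G$.

Put $J_r=(I+rB)^{-1}$ and $T_r=J_r(I-rA)$. Let $f:C\to C$ be a contraction with constant $\kappa\in[0,1)$. The regularization method of Qin, Cho and Wang [1] starts from $z_0\in C$ and computes

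$$w_n=\alpha_nf(z_n)+(1-\alpha_n)z_n,\qquad z_{n+1}=J_{r_n}(w_n-r_nAw_n+e_n). \tag{1.2}$$

For constant $f$ this is an iteration of Halpern's type [2]. The convergence theorem in [1] requires $\{\alpha_n\}$ and $\{r_n\}$ to have bounded variation. Cholamjiak, Cholamjiak and Suantai showed that neither requirement is needed.

**Theorem C** [3] *Suppose that $\{\alpha_n\}\subset(0,1)$ and*

(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$0<a\le r_n\le b<2\beta$;*

(c) *$\sum\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.*

*Then $\{z_n\}$ converges strongly to the point $\bar x=P_Sf(\bar x)$.*

Theorem C does not say what the freedom in the step sizes costs. The usual measure of speed is the residual

$$\rho(z)=\|z-T_az\|/a .$$

With a constant step and suitable $\alpha_n$ of order $1/n$, the residual is $O(1/n)$ [4, 5], which is optimal [6]; see also [7]. This improves on the order $n^{-1/2}$ of the unregularized proximal point algorithm [8, 9].

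Rates for variable steps were obtained in [10] for a particular convergent step sequence, and in [11] under conditions on the variation of the steps. Related quantitative results, including rates of metastability, are in [12, 13]. In continuous time, Cominetti, Peypouquet and Sorin [14] found that bounded variation can be dropped from their convergence theorem for subdifferentials, but not for general monotone operators. To our knowledge, the order of the residual when the steps satisfy only (b) has not been determined.

In this paper we determine it. Call $\{\alpha_n\}\subset(0,1)$ *regular* if it is nonincreasing and $\{(n+1)^\mu\alpha_n\}$ is nondecreasing for some $\mu\ge0$. Put

$$h_N=\min\{N,1/\alpha_N\}.$$

For regular $\{\alpha_n\}$ and $a<b$, the worst case of $\rho(z_N)$ over all steps in $[a,b]$ and all normalized problems has the following order (Theorem 3.4).

| Problem class | Regular $\{\alpha_n\}$ | $\alpha_n=2/(n+3)$ |
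|---|---|---|
| Monotone inclusions | $h_N^{-1/2}$ | $N^{-1/2}$ |
| Convex case, any dimension | $h_N^{-1}+\alpha_N\sqrt{\ln h_N}$ | $\sqrt{\ln N}/N$ |
| Convex case, fixed dimension | $h_N^{-1}$ | $1/N$ |

For $\alpha_n=2/(n+3)$ and constant $f$, steps of bounded variation give $O(1/N)$ in all three rows (Remark 3.5). Thus the hypothesis removed in Theorem C is what secures the acceleration for monotone inclusions. For convex minimization its removal costs a factor $\sqrt{\ln N}$, which appears only when the dimension is unbounded.

The upper bounds come from last-iterate estimates that hold for arbitrary $\alpha_n\in[0,1]$ and arbitrary errors (Theorem 3.1). Several ideas are adapted from earlier work.

- The logarithmic estimate applies to residuals the suffix-averaging argument that Shamir and Zhang [15] used for function values.
- The finite-dimensional estimate is in the spirit of the length bounds for self-contracted curves [16].
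- Rotations are familiar extremal examples [9, 14], and maxima of affine functions give logarithmic lower bounds for the subgradient method [17].
- Lemma 2.4 is a variant of Assouad's snowflake embedding [18].

The main difficulty in the convex lower bound is that the computations are exact and only the scalar $r_n$ may be varied.

## 2 Preliminaries and lemmas

From now on $\{z_n\}$ is generated by (1.2), with $\alpha_n\in[0,1]$ and steps satisfying (b). The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $a,b,\beta$ and, when $\{\alpha_n\}$ is regular, on $\mu$.

We use the following standard facts [19]. The maps $J_r$ and $I-J_r$ are nonexpansive. For $0<r\le b$, the map $I-rA$ is nonexpansive, and

$$\|T_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\beta}\Big)\|x-T_rx\|^2,\qquad x\in C,\ p\in S. \tag{2.1}$$

**Lemma 2.1** *Let $x\in C$ and $r,s>0$. Then $\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|$. Moreover,*

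$$\|x-T_rx\|/r\le\rho(x)\le\|v\|\qquad\text{for } r\ge a\text{ and } v\in Ax+Bx .$$

*Proof* The resolvent identity gives $T_rx=J_s\big(\frac sr(x-rAx)+(1-\frac sr)T_rx\big)$. The first assertion follows because $J_s$ is nonexpansive, and it implies $\|x-T_rx\|\le r\rho(x)$ for $r\ge a$. Finally, $x=J_a(x-aAx+av)$, so $\|x-T_ax\|\le a\|v\|$. □

Define

$$\xi_{n+1}=\frac{w_n-r_nAw_n+e_n-z_{n+1}}{r_n}\in Bz_{n+1},\qquad v_{n+1}=Az_{n+1}+\xi_{n+1}.$$

Then $v_n\in(A+B)z_n$ for $n\ge1$, and so

$$\rho(z_n)\le\operatorname{dist}(0,(A+B)z_n)\le\|v_n\| .$$

We treat the regularization and the error as a single perturbation, of size

$$\delta_n=\|w_n-z_n\|+\|e_n\| .$$

Put $g_n=r_n^{-1}\big[(I-r_nA)w_n-(I-r_nA)z_n+e_n\big]$ and $q_n=Az_{n+1}-Az_n+g_n$. Then $r_n\|g_n\|\le\delta_n$ and

$$z_n-z_{n+1}=r_n(Az_n+\xi_{n+1}-g_n)=r_n(v_{n+1}-q_n). \tag{2.2}$$

In particular, $r_nv_{n+1}=(I-r_nA)z_n-(I-r_nA)z_{n+1}+r_ng_n$. Hence

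$$a\|v_{n+1}\|\le\|z_n-z_{n+1}\|+\delta_n,\qquad\|z_{n+1}-T_{r_n}z_n\|\le\delta_n. \tag{2.3}$$

We also use the identity

$$2\langle x-y,x-q\rangle=\|x\|^2-\|y\|^2+\|x-y\|^2-2\langle x-y,q\rangle. \tag{2.4}$$

The next lemma is a perturbed form of the known monotonicity of the residual; compare [20].

**Lemma 2.2** *For $n\ge1$,*

$$\|v_{n+1}\|^2+c\|q_n\|^2\le\|v_n\|^2+K\delta_n^2 .$$

*Proof* The assumptions on $A$ and $B$ give $\langle v_{n+1}-v_n,z_{n+1}-z_n\rangle\ge\beta\|q_n-g_n\|^2$. By (2.2) and (2.4),

$$\|v_{n+1}\|^2-\|v_n\|^2\le\|q_n\|^2-\frac{2\beta}{b}\|q_n-g_n\|^2 .$$

Since $2\beta/b>1$, the right side is at most $-c\|q_n\|^2+K\|g_n\|^2$. □

**Lemma 2.3** *Let $1\le h\le N$ and $p\in S$. Suppose that $\|z_n-p\|\le R$ for $N-h\le n\le N$, and put $\Delta=\sum_{n=N-h}^{N-1}\delta_n^2$. Then*

$$\min_{N-h<M\le N}\|v_M\|^2\le K\Big(\frac{R^2}h+\Delta\Big).$$

*In the convex case this minimum is at most $K(R^2/h^2+\Delta/h)$.*

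*Proof* From (2.1) and (2.3),

$$c\|v_{n+1}\|^2\le\|z_n-p\|^2-\|z_{n+1}-p\|^2+2R\delta_n+K\delta_n^2 .$$

Sum over $N-h\le n<N$ and use $2R\sum\delta_n\le R^2+h\Delta$. This proves the first assertion.

In the convex case, let $n\ge1$ and $D=z_{n+1}-z_n$. The descent lemma for $F$, the subgradient inequality for $G$ and (2.2) give

$$\Phi(z_{n+1})-\Phi(z_n)\le-\Big(\frac1b-\frac1{2\beta}\Big)\|D\|^2+\langle g_n,D\rangle\le-c\|v_{n+1}\|^2+K\delta_n^2 ,$$

where the last step uses (2.3). For $1\le j\le h$ put $x_j=\|v_{N-h+j}\|$ and $\phi_j=\Phi(z_{N-h+j})-\Phi(p)$. Then $0\le\phi_j\le Rx_j$, and $x_1^2\le K(R^2+\Delta)$ by (2.3).

Multiply the inequality $cx_{j+1}^2\le\phi_j-\phi_{j+1}+K\delta_{N-h+j}^2$ by $(j+1)^2$ and sum over $1\le j<h$. We obtain

$$c\sum_{j=1}^hj^2x_j^2\le K(R^2+h^2\Delta)+4R\sum_{j=1}^hjx_j .$$

Young's inequality now gives $\sum j^2x_j^2\le K(hR^2+h^2\Delta)$. Since $\sum j^2\ge h^3/3$, the second assertion follows. □

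The last lemma supplies the geometry for the convex lower bound.

**Lemma 2.4** *There is an absolute constant $K_0$ with the following property. For every $J\ge1$ there are vectors $Y_1,\dots,Y_J$, in a Euclidean space of dimension at most $K_0\ln(J+1)$, such that*

(i) *$\|Y_j\|^2\ge j/100$, and $|\langle Y_l,Y_j\rangle|\le K_0\min\{l,j\}$;*

(ii) *$\|Y_{l+1}-Y_l\|^2\le3$, and $\langle Y_{l+1}-Y_l,Y_{l+1}\rangle\le1.03$;*

(iii) *$\langle Y_l-Y_j,Y_l\rangle\ge0.4$ if $j=l+1$, and $\langle Y_l-Y_j,Y_l\rangle\ge1.3$ if $j\ge l+2$.*

*Proof* Let $\{\epsilon_m\}_{m\ge0}$ be orthonormal. For $m\le s\le m+1$ put

$$\omega(s)=\cos\tfrac{\pi(s-m)}2\,\epsilon_m+\sin\tfrac{\pi(s-m)}2\,\epsilon_{m+1}.$$

Then $\|\omega\|=1$ and $\|\omega'\|=\pi/2$, and $\omega(s)\perp\omega(s')$ when $|s-s'|\ge2$.

Let $L=100$ and $\chi(s)=\min\{1,\max\{0,s-1\}\}$. For $t\ge L^6$ define $Y(t)=(U(t),V(t))$, where $V=(V_k)_{k\ge0}$ and

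$$U(t)=\sqrt{t/L}\;\omega(L^3\ln t),\qquad V_k(t)=2^{k/2}\chi(2^{-k}L^{-2}t)\exp(i2^{-k}t)\in\mathbb C\cong\mathbb R^2 .$$

Set $Y_j=Y(L^6+j)$. These vectors use $O(\ln(J+1))$ coordinates.

For almost every $t$, at most one of the factors $\chi$ is varying. Therefore

$$\|U'\|^2\le\frac{3L^5}t\le0.03,\qquad\|V'\|^2\le2(1+L^{-4}),\qquad0\le(\|Y\|^2)'\le\frac1L+\frac2{L^2}\le0.02 .$$

These bounds prove (ii).

Let $h\ge0$. Since $V_k(t)=0$ unless $2^k<t/L^2$, we have $|\langle V(t),V(t+h)\rangle|\le2t/L^2$. Also $U(t)\perp U(t+h)$ if $h\ge t/L^2$, and $|\langle U(t),U(t+h)\rangle|\le2t/L$ otherwise. Together with $\|Y(t)\|^2\ge t/L$, this proves (i).

For (iii), put $\Theta=\langle Y(t)-Y(t+h),Y(t)\rangle$. If $h\ge t/L^2$, then $\Theta\ge t/L-2t/L^2\ge2$. For smaller $h$ we use

$$\Theta=\tfrac12\|Y(t+h)-Y(t)\|^2-\tfrac12\big(\|Y(t+h)\|^2-\|Y(t)\|^2\big)\ge\tfrac12\|Y(t+h)-Y(t)\|^2-0.01h .$$

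For $h=1$, the coordinate $V_0$ gives $\Theta\ge1-\cos1-0.01>0.4$. For $2\le h<t/L^2$, choose $k\ge0$ with $2\le2^{-k}h<4$. The factor $\chi$ in $V_k$ equals $1$ at both times, so

$$\Theta\ge2^k\big(1-\cos(2^{-k}h)-0.04\big)\ge1.3 . \qquad\square$$

## 3 Main results

We begin with estimates that need no regularity of the control sequences.

**Theorem 3.1** *Let $\alpha_n\in[0,1]$, let the steps satisfy* (b)*, and let the errors be arbitrary. Let $1\le h\le N$ and $p\in S$, and suppose that $\|z_n-p\|\le R$ for $N-h\le n\le N$.*

(i) *For the inclusion (1.1),*

$$\|v_N\|^2\le K\Big(\frac{R^2}h+\sum_{j=1}^h\delta_{N-j}^2\Big).$$

(ii) *In the convex case,*

$$\|v_N\|^2\le K\Big(\frac{R^2}{h^2}+\sum_{j=1}^h\frac{\delta_{N-j}^2}j\Big).$$

(iii) *In the convex case with $\dim H=d<\infty$,*

$$\|v_N\|\le K\,2^{34d}\Big(\frac Rh+\max_{1\le j\le h}\delta_{N-j}\Big).$$

*Proof* Part (i) follows from Lemmas 2.2 and 2.3. By Lemma 2.3, parts (ii) and (iii) follow once we prove, for $1\le M<N$, that

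$$\|v_N\|^2\le\|v_M\|^2+K\sum_{k=M}^{N-1}\frac{\delta_k^2}{N-k} \tag{3.1}$$

and, in dimension $d$, that

$$\|v_N\|\le K\,2^{34d}\Big(\|v_M\|+\max_{M\le k<N}\delta_k\Big). \tag{3.2}$$

*Step 1. An inequality on final segments.* Let $M\le s<N$. Since $v_k\in\partial\Phi(z_k)$,

$$\langle v_s,z_s-z_N\rangle\ge\Phi(z_s)-\Phi(z_N)\ge\sum_{k=s}^{N-1}\langle v_{k+1},z_k-z_{k+1}\rangle .$$

By (2.2), this says that $\sum_{k=s}^{N-1}r_k\langle v_{k+1}-v_s,v_{k+1}-q_k\rangle\le0$. Identity (2.4) and Young's inequality yield

$$\sum_{k=s}^{N-1}r_k\Big(\|v_{k+1}\|^2-\|v_s\|^2+\tfrac12\|v_{k+1}-v_s\|^2\Big)\le2\sum_{k=s}^{N-1}r_k\|q_k\|^2. \tag{3.3}$$

Summing Lemma 2.2 shows that

$$\sum_{k=s}^{N-1}r_k\|q_k\|^2\le K\sum_{k=s}^{N-1}\delta_k^2\qquad\text{whenever }\|v_s\|\le\|v_N\|. \tag{3.4}$$

We write $\tau_s=\sum_{k=s}^{N-1}r_k$, so that $\tau_s\ge a(N-s)$.

*Step 2. Proof of (3.1).* Put

$$x_k=\min\{\|v_k\|^2,\|v_N\|^2\},\qquad\bar x_s=\tau_s^{-1}\sum_{k=s}^{N-1}r_kx_{k+1}.$$

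For $M\le s<N$ we have

$$\bar x_s-x_s\le\frac K{\tau_s}\sum_{k=s}^{N-1}\delta_k^2. \tag{3.5}$$

Indeed, this follows from (3.3) and (3.4) if $\|v_s\|\le\|v_N\|$, and otherwise the left side is nonpositive. For $s>M$, the relation $\tau_{s-1}\bar x_{s-1}=r_{s-1}x_s+\tau_s\bar x_s$ gives

$$\bar x_s-\bar x_{s-1}=\frac{r_{s-1}}{\tau_{s-1}}(\bar x_s-x_s)\le K\Big(\frac1{\tau_s}-\frac1{\tau_{s-1}}\Big)\sum_{k=s}^{N-1}\delta_k^2 .$$

Sum over $M<s<N$ and add (3.5) with $s=M$. Since $\bar x_{N-1}=\|v_N\|^2$, we get $\|v_N\|^2-x_M\le K\sum_{k=M}^{N-1}\delta_k^2/\tau_k$. This implies (3.1).

*Step 3. Proof of (3.2).* The idea is that each doubling of the residual forces the trajectory into a new direction. Put

$$E_s=\tau_s^{-1}\sum_{k=s}^{N-1}r_k\|v_{k+1}\|^2,\qquad\bar v_s=\tau_s^{-1}\sum_{k=s}^{N-1}r_kv_{k+1}.$$

By (3.3) and (3.4), there is $\varepsilon=K\max_{M\le k<N}\delta_k$ such that $\|v_s\|\le\|v_N\|$ implies

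$$\tau_s^{-1}\sum_{k=s}^{N-1}r_k\|q_k\|^2\le\varepsilon^2,\qquad E_s-\|v_s\|^2+\tfrac12\big(E_s-\|\bar v_s\|^2\big)\le2\varepsilon^2. \tag{3.6}$$

Here we used that the mean square deviation from $v_s$ is at least the variance.

Let $\lambda_i=2^i(\|v_M\|+2\varepsilon)$. If these numbers vanish, then $v_N=0$ by (3.1). Otherwise, suppose that $\lambda_m\le\|v_N\|$ for some $m\ge1$. It suffices to show that $m\le34d$.

By (3.6), $E_M<\lambda_1^2$, whereas $E_{N-1}=\|v_N\|^2\ge\lambda_m^2$. For $1\le i\le m$, let $s_i>M$ be the first index with $E_{s_i}\ge\lambda_i^2$. Then $s_1\le\dots\le s_m$.

Fix $s=s_i$. The number $E_{s-1}<\lambda_i^2$ is a convex combination of $\|v_s\|^2$ and $E_s$. Hence $\|v_s\|<\lambda_i\le\|v_N\|$, and (3.6) applies. As $\varepsilon\le2^{-i-1}\lambda_i$, we obtain

$$\lambda_i^2\le E_s\le\tfrac98\lambda_i^2,\qquad\|\bar v_s\|^2\ge\tfrac34\lambda_i^2. \tag{3.7}$$

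By (2.2) and the Cauchy–Schwarz inequality, we also have

$$\|z_s-z_N-\tau_s\bar v_s\|\le\tau_s\varepsilon,\qquad\|z_k-z_{k'}\|\le2\tau_s\lambda_i\quad(s\le k,k'\le N). \tag{3.8}$$

Now let $j>i$ and $t=s_j$. For $t<k\le N$, monotonicity and (3.8), applied at both levels, give

$$\langle v_k,z_s-z_N\rangle\le\langle v_s,z_s-z_k\rangle+\langle v_k,z_k-z_N\rangle\le2\tau_s\lambda_i^2+2\tau_t\lambda_j\|v_k\| .$$

Average over $k$ with the weights $r_{k-1}/\tau_t$. Since $\lambda_j\le\sqrt{E_t}$ and $\tau_tE_t\le\tau_sE_s$,

$$\langle\bar v_t,z_s-z_N\rangle\le2\tau_s\lambda_i^2+2\tau_tE_t\le5\tau_s\lambda_i^2 .$$

Thus $\langle\bar v_t,\bar v_s\rangle\le5\lambda_i^2+\varepsilon\|\bar v_t\|$ by (3.8).

Let $\Gamma$ be the Gram matrix of the $m$ unit vectors $\bar v_{s_i}/\|\bar v_{s_i}\|$. By (3.7),

$$\Gamma_{ij}\le7\cdot2^{i-j}+2^{-i}\qquad(i<j).$$

So the positive entries of $\Gamma$ sum to at most $17m$. The sum of all its entries is nonnegative, whence $\sum|\Gamma_{ij}|\le34m$. Since $\Gamma$ has rank at most $d$ and $|\Gamma_{ij}|\le1$,

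$$m^2=(\operatorname{tr}\Gamma)^2\le d\sum\Gamma_{ij}^2\le34dm .$$

This proves (3.2). □

We turn to lower bounds. Call an instance of (1.2) *normalized* if

$$f\equiv z_0,\qquad e_n=0,\qquad\operatorname{dist}(z_0,S)\le1 .$$

Replacing $z_0$ by $tz_0$ and $B$ by $tB(\cdot/t)$, when $A=0$, multiplies all iterates and residuals by $t$. We write $\bar r=(a+b)/2$.

**Theorem 3.2** *Let $a<b$ and $\eta=(b-a)/(b+a)$. For every sequence $\{\alpha_n\}\subset[0,1]$ and every $N\ge1$, there is a normalized instance in $\mathbb R^2$, with $A=0$, $B$ linear and steps in $[a,b]$, such that*

$$\rho(z_N)\ge\frac{\eta^{3/2}}{12b\sqrt N}.$$

*If $\{\alpha_n\}$ is positive and nonincreasing, then $N$ can be replaced by $h_N$ on the right.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Take $z_0=1$ and $Bz=i\theta z$, with $\theta>0$. Then

$$z_N=\sum_{k=0}^{N-1}\pi_k\prod_{n=k}^{N-1}(1+i\theta r_n)^{-1},$$

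where $\pi_0=\prod_{n=1}^{N-1}(1-\alpha_n)$ and $\pi_k=\alpha_k\prod_{n=k+1}^{N-1}(1-\alpha_n)$ for $k\ge1$. These weights sum to $1$, and

$$\sum_k\pi_k(N-k)=\sum_{j=1}^N\prod_{n=N-j+1}^{N-1}(1-\alpha_n)\le h .$$

Here $h=N$ in general, and $h=h_N$ in the nonincreasing case. Choose $\theta$ so that $b^2\theta^2h=0.4\eta$.

For a phase $\psi$, put

$$t_k=\bar rk+\frac\eta\theta\sin(\theta\bar rk+\psi),\qquad r_k=t_{k+1}-t_k\in[a,b].$$

Since $|(1+ix)^{-1}-\exp(-ix)|\le x^2/2$ for real $x$,

$$|z_N|\ge|\Sigma(\psi)|-0.2\eta,\qquad\text{where }\Sigma(\psi)=\sum_k\pi_k\exp(i\theta t_k).$$

Substituting $\varphi=\theta\bar rk+\psi$ in the $k$th term gives

$$\frac1{2\pi}\int_0^{2\pi}\exp(i\psi)\Sigma(\psi)\,d\psi=\frac1{2\pi}\int_0^{2\pi}\exp\big(i\varphi+i\eta\sin\varphi\big)\,d\varphi=-\frac1{2\pi}\int_0^{2\pi}\sin\varphi\,\sin(\eta\sin\varphi)\,d\varphi .$$

The last expression has modulus at least $0.4\eta$, because $\sin x\ge0.8x$ on $[0,1]$. Hence $|z_N|\ge0.2\eta$ for some $\psi$. Finally,

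$$\rho(z_N)=\frac{\theta|z_N|}{\sqrt{1+a^2\theta^2}}\ge\frac{\theta|z_N|}{\sqrt2},$$

which gives the assertion. □

**Theorem 3.3** *Let $a<b$, let $\{\alpha_n\}$ be regular, and let $N,d\ge1$. There is a normalized convex instance in $\mathbb R^d$, with $F=0$, $G$ a maximum of finitely many affine functions, and steps in $[a,b]$, such that*

$$\rho(z_N)\ge c\Big(\frac1{h_N}+\alpha_N\min\big\{\sqrt{\ln h_N},\ \exp(c_0d)\big\}\Big).$$

*Here $c_0>0$ is an absolute constant.*

*Proof* In both instances below, $f\equiv z_0=0$.

*Step 1. A one-dimensional instance.* Let $G(x)=\max\{x+1,0\}/(4bh_N)$, with any steps in $[a,b]$. By induction, $z_{n+1}=(1-\alpha_n)z_n-r_n/(4bh_N)$ for $n<N$, and

$$|z_n|\le\frac{\min\{n,1/\alpha_N\}}{4h_N}\le\frac14\qquad(n\le N).$$

Consequently,

$$\rho(z_N)=\frac1{4bh_N}\ge\frac{\alpha_N}{4b}. \tag{3.9}$$

*Step 2. Slopes and velocities.* Let $Y_1,\dots,Y_J$ be as in Lemma 2.4, lying in a space $E$. We work in $\mathbb R\times E$, whose points we write as $z=(x,y)$. For $j\ge1$ define $\sigma_j$ and $\nu_j$ periodically:

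| $j \bmod 4$ | $1$ | $2$ | $3$ | $0$ |
|---|---|---|---|---|
| $\sigma_j$ | $-0.11$ | $-1.21$ | $-1.1$ | $0$ |
| $\nu_j$ | $-10$ | $-1$ | $10$ | $1$ |

For $l,j\ge1$ one checks that

$$\nu_{l+1}(\sigma_{l+1}-\sigma_l)=1.1,\qquad\nu_l(\sigma_l-\sigma_{l+1})\le0.11,\qquad\nu_l(\sigma_l-\sigma_j)\le1.21 .$$

Put $P_j=(\sigma_j,Y_j)$ and $Q_j=(\nu_j,-Y_j)$ for $j\ge1$, and $P_0=(\|Y_1\|^2,0)$. Lemma 2.4 gives

$$\begin{aligned}
\langle P_j-P_l,Q_l\rangle&\ge0.09&&(1\le l<j),\\
\langle P_l-P_{l-1},Q_l\rangle&\ge0.07&&(l\ge1),\\
\langle P_l-P_j,Q_l\rangle&\ge-K_1(l-j)^2&&(0\le j<l),
\end{aligned} \tag{3.10}$$

with an absolute constant $K_1$. The first line uses (iii). The second uses (ii), and for $l=1$ its left side equals $1.1+9\|Y_1\|^2$. For the third line with $j\ge1$, parts (ii) and (iii) give

$$\langle Y_l-Y_j,Y_l\rangle\le\|Y_l-Y_j\|^2\le3(l-j)^2 .$$

For $j=0$ it follows from (i).

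*Step 3. The trajectory.* We use a large integer $\Lambda\ge2$ and small numbers $\theta,\zeta>0$, all depending only on $a,b,\mu$. Assume that $\Lambda^J\le\zeta h_N$. Put

$$\varepsilon=\alpha_N/\bar r,\qquad\gamma_j=\varepsilon\big((1,0)+\theta P_j\big)\quad(0\le j\le J).$$

Let $I_l=[n_l,n_{l+1})$, $1\le l\le J$, be consecutive blocks of integers with $|I_l|=\Lambda^{J-l}$ and $n_{J+1}=N+1$. Together they contain at most $\zeta h_N$ integers. So $n_1\ge1$, and regularity gives

$$\alpha_N\le\alpha_n\le(1-\zeta)^{-\mu}\alpha_N\qquad(n_1\le n\le N).$$

Set $r_n=a$ for $n<n_1$, and $z_n=(-1,0)$ for $1\le n\le n_1$. For $n\in I_l$, write $z_n=(x_n,y_n)$ and define

$$r_n=\frac{\alpha_n|x_n|}{\varepsilon\big(1+\theta(\sigma_l+\nu_l)\big)},\qquad z_{n+1}=(1-\alpha_n)z_n-r_n\gamma_l. \tag{3.11}$$

As long as $x_n<0$, this gives

$$z_{n+1}-z_n=r_n\varepsilon\theta Q_l-\alpha_n(0,y_n). \tag{3.12}$$

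If all earlier steps lie in $[a,b]$, then (3.12) yields $|x_n+1|\le10b\varepsilon\theta\ze h_N\le20\theta\zeta$. For small $\theta$ and $\zeta$, the number $r_n$ in (3.11) is then close enough to $\bar r$ to lie in $[a,b]$. By induction, all steps lie in $[a,b]$ and $|x_n+1|\le1/2$ for $1\le n\le N+1$.

The coordinate $x_n$ decreases during $I_1$ by at least $10a\varepsilon\theta\Lambda^{J-1}$. Afterwards it increases by at most $10b\varepsilon\theta\Lambda^{J-1}/(\Lambda-1)$. Taking $\Lambda\ge1+b/a$, we obtain

$$-\tfrac32\le x_n\le-1\qquad(1\le n\le N+1). \tag{3.13}$$

Next, (3.11) shows that $y_n=-\varepsilon\theta\sum_it_{n,i}Y_i$ with $0\le t_{n,i}\le b\Lambda^{J-i}$. By Lemma 2.4(i), for every $j$,

$$\alpha_n|\langle Y_j,y_n\rangle|\le\alpha_n\varepsilon\theta bK_0\sum_ii\Lambda^{J-i}\le K\zeta\varepsilon\theta .$$

Thus, for small $\zeta$, all $0\le i,j\le J$ and $n\in I_l$,

$$\Big|\frac{\langle\gamma_j-\gamma_i,z_{n+1}-z_n\rangle}{r_n\varepsilon^2\theta^2}-\langle P_j-P_i,Q_l\rangle\Big|\le0.05. \tag{3.14}$$

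*Step 4. The convex function.* Let $\ell_j$ be the affine function with gradient $\gamma_j$ determined by

$$\ell_0(-1,0)=0,\qquad\ell_j(z_{n_j})=\ell_{j-1}(z_{n_j})\quad(1\le j\le J).$$

We claim that

$$\ell_l(z_m)\ge\ell_j(z_m)\qquad(1\le l\le J,\ \ n_l\le m\le n_{l+1},\ \ 0\le j\le J). \tag{3.15}$$

Let $l(n)$ be the index of the block containing $n$. If $j>l$, then

$$\ell_l(z_m)-\ell_j(z_m)=\sum_{n=m}^{n_j-1}\langle\gamma_j-\gamma_{l(n)},z_{n+1}-z_n\rangle .$$

Every term is positive by (3.10) and (3.14). If $j<l$, then

$$\ell_l(z_m)-\ell_j(z_m)=\sum_{n=n_{j+1}}^{m-1}\langle\gamma_{l(n)}-\gamma_j,z_{n+1}-z_n\rangle .$$

The terms with $n\in I_{j+1}$ are at least $0.02a\varepsilon^2\theta^2$. If later blocks occur in the sum, then all of $I_{j+1}$ occurs, and the sum is at least

$$\varepsilon^2\theta^2|I_{j+1}|\Big(0.02a-b\sum_{k\ge2}(K_1k^2+1)\Lambda^{1-k}\Big).$$

This is positive for large $\Lambda$, which proves (3.15).

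Write $\ell_0(x,y)=\gamma(x+1)$, where $\gamma=\varepsilon(1+\theta\|Y_1\|^2)$. For small $\theta$ we have $\gamma\le\min\{2\varepsilon,\alpha_N/a\}$. Define

$$G(x,y)=\max\big\{-\varepsilon,\ (x+1)/a,\ \ell_0(x,y),\dots,\ell_J(x,y)\big\}.$$

By (3.13), the first two entries do not exceed $\ell_0$ at $z_1,\dots,z_{N+1}$. So (3.15) gives $\gamma_l\in\partial G(z_{n+1})$ for $n\in I_l$. Also,

$$[\gamma,1/a]\times\{0\}\subset\partial G(-1,0). \tag{3.16}$$

This segment contains $(1/a,0)$ and all the points $(\alpha_n/a,0)$ with $n\le N$. It follows that $z_{n+1}=J_{r_n}((1-\alpha_n)z_n)$ for every $0\le n\le N$. Thus the constructed trajectory is the one generated by (1.2).

We have $\ell_j(-1,0)\le0$ by (3.15), and the first coordinate of each $\gamma_j$ is at least $\varepsilon/2$. Hence $G(-3,0)=-\varepsilon$, and $(-3,0)$ is a minimizer. Nonexpansiveness then gives $\|z_n-(-3,0)\|\le3$, so $\|z_n\|\le6$.

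*Step 5. The residual.* We have $w_N-J_{r_N}w_N=r_N\gamma_J$ and $\|w_N-z_N\|\le6\alpha_N$. Since $I-J_{r_N}$ is nonexpansive, Lemmas 2.1 and 2.4(i) give

$$\rho(z_N)\ge\|\gamma_J\|-\frac{6\alpha_N}a\ge\alpha_N\big(c\sqrt J-K\big). \tag{3.17}$$

Scaling by $1/3$ normalizes this instance.

Choose $J$ as large as possible subject to $\Lambda^J\le\zeta h_N$ and $1+K_0\ln(J+1)\le d$. If no $J\ge1$ qualifies, put $J=0$ and use only Step 1. In either case,

$$\sqrt{J+1}\ge c\min\big\{\sqrt{\ln h_N},\ \exp(d/(2K_0))\big\}.$$

By (3.9) and (3.17), the better of the two instances has $\rho(z_N)\ge c(h_N^{-1}+\alpha_N\sqrt{J+1})$. Extend $G$ to $\mathbb R^d$ by making it independent of the unused coordinates. □

We can now determine the worst case. Let $W_N^{\rm mon}$ be the supremum of $\rho(z_N)$ over all normalized instances of (1.1), in all Hilbert spaces, and over all steps in $[a,b]$. Let $W_N^{\rm cvx}$ be the same supremum over the convex case, and $W_N^{{\rm cvx},d}$ that over the convex case in $\mathbb R^d$.

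**Theorem 3.4** *Let $0<a<b<2\beta$, and let $\{\alpha_n\}$ be regular. For all $N,d\ge1$,*

$$W_N^{\rm mon}\asymp\frac1{\sqrt{h_N}},\qquad W_N^{\rm cvx}\asymp\frac1{h_N}+\alpha_N\sqrt{\ln h_N},$$

*with constants depending only on $a,b,\beta,\mu$, and*

$$c\Big(\frac1{h_N}+\alpha_N\min\big\{\sqrt{\ln h_N},\exp(c_0d)\big\}\Big)\le W_N^{{\rm cvx},d}\le\frac{K\,2^{34d}}{h_N}.$$

*The same statements hold with $\operatorname{dist}(0,(A+B)z_N)$ in place of $\rho(z_N)$.*

*Moreover, let $f$ be any $\kappa$-contraction, let $z_0\in C$ and $p\in S$, and suppose that $\|e_n\|\le\varrho\alpha_n$. Then the three upper bounds hold for $\|v_N\|/R$, where $R>0$ is any number with*

$$R\ge\max\Big\{\|z_0-p\|,\ \frac{\|f(p)-p\|+\varrho}{1-\kappa}\Big\}.$$

*Proof* The lower bounds are Theorems 3.2 and 3.3. It remains to prove the last assertion, which contains the upper bounds. We have

$$\|z_{n+1}-p\|\le\big(1-(1-\kappa)\alpha_n\big)\|z_n-p\|+\alpha_n\big(\|f(p)-p\|+\varrho\big).$$

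Hence $\|z_n-p\|\le R$ for all $n$, and therefore

$$\delta_n\le\alpha_n\big((1+\kappa)R+\|f(p)-p\|+\varrho\big)\le2R\alpha_n .$$

Take $h=\lceil h_N/2\rceil$. Regularity gives $\delta_{N-j}\le2^{\mu+1}R\alpha_N$ for $1\le j\le h$. Since $\alpha_N\le1/h_N$, the three parts of Theorem 3.1 give the three bounds. □

**Remark 3.5** For comparison, here is the argument of [4] adapted to steps of bounded variation. Consider a normalized instance with $\alpha_n=2/(n+3)$, and put $D_n=\|z_{n+1}-z_n\|$. Lemma 2.1 gives

$$D_n\le(1-\alpha_n)D_{n-1}+2(\alpha_{n-1}-\alpha_n)+\frac{|r_n-r_{n-1}|}a\big(D_{n-1}+2\alpha_{n-1}\big).$$

Hence $X_n=\max\{(n+3)D_n,4\}$ satisfies $X_n\le(1+K|r_n-r_{n-1}|)X_{n-1}$. If $\sum|r_{n+1}-r_n|<\infty$, then $\{X_n\}$ is bounded, and (2.3) gives $\|v_n\|=O(1/n)$ for every monotone inclusion.

**Remark 3.6** The logarithmic factor does not appear for quadratic $F$ and $G=0$. For a normalized instance of this kind, $v_N=\varphi_N(\nabla^2F)(z_0-P_Sz_0)$ for a polynomial $\varphi_N$. The case $d=1$ of Theorem 3.4 gives $|\varphi_N|\le K/h_N$ on $[0,1/\beta]$. By the spectral theorem, $\|v_N\|\le K/h_N$ in every dimension.

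**Remark 3.7** We have not optimized the constants, and the exact exponential growth rate in $d$ is left open. The lower bounds use $A=0$, and they choose the steps after $\{\alpha_n\}$ has been fixed. They do not apply to rules in which $\alpha_n$ depends on the steps.

## 4 Applications and examples

We apply the results to the choice of $\alpha_n$ and to the inexact proximal gradient method. We then show that the slow rates occur for a single fixed problem.

### 4.1 Choice of the regularization parameters

Strong convergence in Theorem C requires $\sum\alpha_n=\infty$. In the convex case, the next result shows how much regularization is compatible with the rate $O(1/n)$, which is the rate of the unregularized proximal point algorithm [21].

**Theorem 4.1** *Let $0<a<b<2\beta$, and let $\{\alpha_n\}$ be regular. Then $W_N^{\rm cvx}=O(1/N)$ if and only if*

$$\alpha_N=O\Big(\frac1{N\sqrt{\ln N}}\Big).$$

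*In particular, in the convex case, let $\alpha_n=1/\big((n+2)\sqrt{\ln(n+2)}\big)$ and $\|e_n\|/\alpha_n\to0$. For every contraction $f$ and all steps in $[a,b]$, the sequence $\{z_n\}$ converges strongly to $\bar x=P_Sf(\bar x)$, and*

$$\operatorname{dist}(0,\partial\Phi(z_n))=O(1/n).$$

*Proof* By Theorem 3.4, $W_N^{\rm cvx}=O(1/N)$ exactly when $h_N\asymp N$ and $\alpha_N\sqrt{\ln h_N}=O(1/N)$. This is equivalent to the stated condition. The particular sequence is regular with $\mu=2$ and is not summable, so Theorems C and 3.4 both apply. □

**Example 4.2** Let $a<b$ and $\alpha_n=(n+2)^{-s}$ with $0<s\le1$. The worst-case orders are $N^{-s/2}$ for monotone inclusions, $N^{-s}\sqrt{\ln N}$ for convex minimization, and $N^{-s}$ for convex minimization in a fixed dimension.

### 4.2 The inexact proximal gradient method

For $\alpha_n=0$, the scheme (1.2) is the proximal gradient method with errors. Classical estimates for this method involve the accumulated error $\sum_{n<N}\|e_n\|$; see [22]. For the last-iterate residual the accumulation is much weaker.

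**Theorem 4.3** *In the convex case, let $\alpha_n=0$ and $\|e_n\|\le\varepsilon$, and let the steps satisfy* (b)*. With $R_0=\operatorname{dist}(z_0,S)$,*

$$\operatorname{dist}(0,\partial\Phi(z_N))\le K\Big(\frac{R_0}N+\varepsilon\sqrt{1+\ln N}\Big).$$

*In dimension $d$, the left side is also at most $K\,2^{34d}(R_0/N+\varepsilon)$.*

*Proof* For $p=P_Sz_0$ we have $\|z_n-p\|\le R_0+n\varepsilon$. Apply Theorem 3.1 with $h=N$ and $R=R_0+N\varepsilon$. □

### 4.3 A single slow problem

The instances in Theorems 3.2 and 3.3 depend on $N$. They can be combined at the cost of an arbitrarily slowly vanishing factor.

**Theorem 4.4** *Let $a<b$, let $\{\alpha_n\}$ be regular with $\alpha_n\to0$, and let $0<\omega_n\to0$. There is a normalized instance in $\ell^2$, with one step sequence in $[a,b]$, such that*

$$\limsup_{n\to\infty}\frac{\rho(z_n)\sqrt{h_n}}{\omega_n}=\infty .$$

*There is also a normalized convex instance in $\ell^2$, with one step sequence in $[a,b]$, such that*

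$$\limsup_{n\to\infty}\frac{\rho(z_n)}{\omega_n\alpha_n\sqrt{\ln h_n}}=\infty .$$

*Proof* Note that $h_N\to\infty$. Both constructions tolerate prescribed steps $r_0,\dots,r_m\in[a,b]$ once $N$ is large.

In Theorem 3.2, changing these steps moves $z_N$ by at most $(m+1)b\theta$, which tends to $0$ as $N\to\infty$.

In Theorem 3.3, for large $N$ we have $m<n_1$ and $\gamma\le\alpha_m/b$. By (3.16), the iterates then remain at $(-1,0)$ under the prescribed steps. With no restriction on the dimension, (3.17) is at least $c\alpha_N\sqrt{\ln h_N}$ for large $N$.

We may therefore choose inductively indices $N_1<N_2<\cdots$ with $\omega_{N_k}\le4^{-k}$, normalized finite-dimensional instances, and one common step sequence, so that the $k$th instance satisfies its lower bound at time $N_k$.

Scale the $k$th instance by $2^{-k}$ and form the Hilbert direct sum. In the convex case, take $G=\sum_k(G_k-\min G_k)$, where $G_k$ denotes the scaled function. The resulting instance is normalized, and the iteration acts on each component separately. At time $N_k$, the quotient in the statement is therefore at least $c\,2^{-k}/\omega_{N_k}\ge c\,2^k$. □
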